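\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\wh}{\widehat}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\am}{\boldsymbol{\alpha}}

\title{Learning From Strongly Mixing Data: The Exact Effective Sample Size for Multiclass Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iid examples a strongly mixing sample is worth, in the worst case over classification problems with $m$ classes and a given distribution of the observations. If the mixing coefficients are bounded by $e^{-s(t)}$, at any regular rate from polynomial to stretched exponential, then $n$ stationary examples are worth $\frac{1}{\log m}\sum_{t\le n}s(t)/t$ iid examples, up to constants. This is $n^{C_3}/\log m$ when $s(t)\asymp t^{C_3}$ with $C_3<1$, and $(\log n)^2/\log m$ under polynomial mixing. Above the resulting threshold, an iterated median classifier learns, and it can attain fast rates under the multiclass margin assumption. Below it, no learner does substantially better than guessing. We also give a problem with countably many classes that can be learned online with three mistakes, but not from strongly mixing samples of any fixed size.
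\end{abstract}

\section{Introduction}

Learning rates for strongly mixing data are usually stated in terms of an \emph{effective sample size}, which replaces the sample size $n$ of the iid theory. For mixing coefficients $\am(t)\le C_1\exp(-C_2t^{C_3})$, the Bernstein inequality of Modha and Masry \cite{MM} has effective sample size $n^{C_3/(C_3+1)}$. Steinwart and Christmann \cite{SC} and Hang and Steinwart \cite{HS} used it to obtain fast rates for regularized empirical risk minimization. Dinh, Ho, Cuong, Nguyen and Nguyen \cite{DHCNN} used it for one-vs-all plug-in classifiers over H\"older classes, and obtained rates free of the number of classes $m$.

This effective sample size describes a particular inequality, and it leaves open what the data are really worth. Suppose a classification problem can be solved with $k$ iid examples. How many strongly mixing examples does the best learner need? Can the answer be independent of $m$?

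In this paper, we answer both questions for problems in which the distribution of the observations is given. Let $n_e$ be the largest $k$ such that every $m$-class problem learnable from $k$ iid examples is learnable from $n$ stationary examples with $\am(t)\le e^{-s(t)}$. Under a mild regularity assumption on $s$, we prove that
\begin{equation}\label{eq:law}
1+n_e\;\asymp\;1+\frac{1}{\log m}\sum_{t=1}^{n}\frac{s(t)}{t}.
\end{equation}
Thus a problem that is solved by two iid examples can require $\Theta((\log m)^{1/C_3})$ examples under exponential mixing with $C_3<1$, and $\exp(\Theta(\sqrt{\log m}))$ examples under polynomial mixing. For two classes, our results show that parities of $D$ bits require $\Theta(D^{1/C_3})$ and $\exp(\Theta(\sqrt D))$ examples respectively. At the endpoint $C_3=1$, formula \eqref{eq:law} holds within a factor $\log n\log\log n$.

The closest earlier work is by Vidyasagar \cite{Vid}, who applied tail bounds for strongly mixing sequences to learning under a fixed distribution. The sharpest tail bounds we know are those of Merlev\`ede, Peligrad and Rio \cite{MPR09,MPR11} for exponential mixing, and the Fuk--Nagaev inequality \cite{Rio} for polynomial mixing. Combined with a union bound, they give the positive half of \eqref{eq:law} for exponential mixing with $C_3<1$. Under polynomial mixing they give only $\log n$ in place of $(\log n)^2$. To go further, we follow the \emph{number} of classifiers that the sample misjudges, and show that it drops by a large factor at every time scale.

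We know of no earlier result like the negative half of \eqref{eq:law}. A sharp tail bound concerns a rare event and one statistic, whereas we must defeat every learner on a typical sample. We construct a stationary sequence of random subspaces that mixes at the prescribed rate although its span grows very slowly. It is one coordinate of a Markov chain on flags.

The situation is different under the stronger assumption of $\beta$-mixing, where well-separated examples can be coupled with independent ones \cite{Yu}. The effective sample size is then at least a power of $n$ and does not depend on $m$; see \cite{DM} for recent rates. Under ergodicity alone, VC classes obey uniform laws of large numbers, but without rates \cite{AN}.

\section{Preliminaries}

\subsection{Settings}

The training data $Z_t=(X_t,Y_t)$, $1\le t\le n$, are the first terms of a stationary sequence in $\mc X\times\{1,\dots,m\}$ with marginal $\mb P$, where $m\ge2$. The test example $(X,Y)\sim\mb P$ is independent of them. Write $\eta_y(X)=\mb P(Y=y\mid X)$ and $R(f)=\mb P(f(X)\ne Y)$. Let $f^*$ be a Bayes classifier and $\mc E(f)=R(f)-R(f^*)$. The data are \emph{noiseless with target $f$} if $Y_t=f(X_t)$ for all $t$. Learners are measurable, may be randomized, and may output any classifier.

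The strong mixing coefficient $\am(q)$ is the supremum of $|\mb P(A\cap B)-\mb P(A)\mb P(B)|$ over $t\ge1$, $A\in\sigma(Z_i:i\le t)$ and $B\in\sigma(Z_i:i\ge t+q)$. We call the sequence \emph{$s$-mixing} if $\am(q)\le e^{-s(q)}$ for all $q\ge1$. The following assumption is in force throughout.

\medskip\noindent\textbf{Assumption (Mixing Rate).}
\emph{The function $s$ is nondecreasing on $[1,\infty)$, and there are $\gamma>0$ and $\kappa\in(0,1]$ such that $s(t)\ge\gamma\log(1+t)$ and $s(at)\le a^\kappa s(t)$ for all $a,t\ge1$.}
\medskip

Exponential mixing, $s(t)=C_2t^{C_3}$ with $C_3\le1$, has $\kappa=C_3$. Polynomial mixing, $s(t)=\gamma\log(1+t)$, has $\kappa=3/4$. Since $\am(q)\le1/4$, a prefactor $C_1$ can be absorbed by multiplying $s$ by a constant. We define
\[
\Psi(n)\triangleq\sum_{0\le j\le\log_2n}s(2^j)\;\asymp\;\sum_{t=1}^n\frac{s(t)}t .
\]
In the two examples, $\Psi(n)$ has order $n^{C_3}$ and $(\log n)^2$ respectively.

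For fast rates we use the multiclass form \cite{DHCNN} of Tsybakov's condition \cite{Tsy}. It always holds with $\alpha=0$ and $C_0=1$.

\medskip\noindent\textbf{Assumption (Margin).}
\emph{For some $C_0>0$ and $\alpha\ge0$, the two largest conditional probabilities satisfy $\mb P(\eta_{(1)}(X)-\eta_{(2)}(X)\le t)\le C_0t^\alpha$ for all $t>0$.}
\medskip

Since $\mc E(f)=\mb E[\eta_{f^*(X)}(X)-\eta_{f(X)}(X)]$, this assumption gives
\begin{equation}\label{eq:margin}
\mb P(f(X)\ne f^*(X))\le C_0t^\alpha+\mc E(f)/t\qquad\text{for all }t>0.
\end{equation}

\subsection{The Effective Sample Size}

An \emph{$m$-class problem} is a pair $(\mc F,\mu)$, where $\mc F$ is a set of classifiers and $\mu$ is a distribution on $\mc X$. It is \emph{learnable to error $\varepsilon$} from a given kind of sample if some learner has expected risk at most $\varepsilon$ on all noiseless samples of that kind with $X_t\sim\mu$ and target in $\mc F$.

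\begin{definition}\label{def:ne}
The effective sample size $n_e=n_e(n,m,s)$ is the largest $k\ge0$ such that every $m$-class problem learnable to error $1/100$ from $k$ iid examples is learnable to error $1/4$ from $n$ stationary $s$-mixing examples.
\end{definition}

Any two accuracies with $0<8\varepsilon_1<\varepsilon_2<1/2$ would give the same results. The next proposition, which follows Benedek and Itai \cite{BI}, reduces a problem to a finite set of classifiers. Distances are measured by $\mu(f\ne g)$.

\begin{proposition}\label{prop:net}
If $(\mc F,\mu)$ is learnable to error $\varepsilon>0$ from $k$ iid examples, then $\mc F$ has a $4\varepsilon$-net of size at most $2m^k$.
\end{proposition}

\begin{proof}
Let $f_1,\dots,f_N\in\mc F$ have pairwise distances greater than $4\varepsilon$. With target $f_i$, the output of the learner is within $2\varepsilon$ of $f_i$ with probability at least $1/2$. Once the observations and the learner's randomness are fixed, there are at most $m^k$ possible outputs, and each is within $2\varepsilon$ of at most one $f_i$. Hence $N/2\le m^k$. A maximal such family is the required net. \qed
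\end{proof}

\section{The Iterated Median Classifier}\label{sec:classifier}

The classifier combines the iterated median \cite{RB}, Cantor-type blocks \cite{MPR09}, and selection by median comparisons \cite{LM,LL}.

Fix integers $r\ge3$ and $\ell,J\ge1$, and put $\lambda=4r-2$. The interval $\{1,\dots,\ell\lambda^J\}$ is the block of level $J$. A block of level $j+1$ is cut into $\lambda$ equal intervals, and the $2r-1$ odd-numbered ones are its children, of level $j$. Consecutive children are thus separated by $\ell\lambda^j$ unused examples.

For a function $\xi$ of one example, the \emph{value} of a level-$0$ block is the mean of $\xi(Z_t)$ over the block. The value of any other block is the median of the values of its children.

Let $\mc G$ be a finite set of classifiers. For $g,g'\in\mc G$, let $\wh\Delta(g,g')$ be the value of the top block for $\xi(x,y)=\mb 1_{\{g(x)\ne y\}}-\mb 1_{\{g'(x)\ne y\}}$. Note that $\wh\Delta(g,g')=-\wh\Delta(g',g)$. The classifier is
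\[
\wh f_n\in\arg\min_{g\in\mc G}\,\max_{g'\in\mc G}\wh\Delta(g,g').
\]
Its parameters are set from one number $\zeta\in(0,1)$. Put $H=1+\log|\mc G|$. We take the smallest $r\ge3$ with $r-2\ge\lambda^{1-\zeta/2}$, the largest $J$ with $\lambda^J\le n^\zeta H$, and $\ell=\lfloor n/\lambda^J\rfloor$.

\section{Fast Learning Above the Threshold}

We need the following covariance inequality of Dehling and Philipp \cite{DP}. Its constant does not depend on the dimension.

\begin{lemma}\label{lem:DP}
Let $U$ and $V$ be bounded random vectors in a Euclidean space, measurable with respect to $\sigma(Z_i:i\le t)$ and $\sigma(Z_i:i\ge t+q)$ respectively. If $\|U\|\le u$ and $\|V\|\le v$, then $|\mb E\langle U,V\rangle-\langle\mb EU,\mb EV\rangle|\le10\,uv\,\am(q)$.
\end{lemma}

Suppose each $g\in\mc G$ is assigned a function $\xi_g$ and an interval $I_g\subseteq\mathbb R$. A block is \emph{bad for $g$} if its value for $\xi_g$ lies outside $I_g$. The next lemma replaces the union bound, and lets every level contribute to the admissible size of $\mc G$. It is proved in Section~\ref{pf:lists}.

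\begin{lemma}\label{lem:lists}
Let the data be $s$-mixing. Let $4r=x_0\le x_1\le\dots\le x_J$ satisfy
\[
x_{j+1}\le(r-2)x_j\quad\text{and}\quad r(r+1)x_j\le s(\ell\lambda^j)\qquad(0\le j<J).
\]
Assume that each level-$0$ block is bad for each $g$ with probability at most $e^{-(r+1)x_0}$, and that $\log|\mc G|<x_0+\dots+x_{J-1}$. Then, with probability at least $1-e^{-x_J}$, the top block is bad for no $g$.
\end{lemma}

Define $\omega(\ell)\triangleq\min_{q\in\mathbb N}\{q/\ell+e^{-s(q)/2}\}$. The following theorem is derived from Lemma~\ref{lem:lists} in Section~\ref{pf:upper}.

\begin{theorem}\label{thm:upper}
Let $\kappa<1$ and $0<\zeta<1-\kappa$. There are $c,n_0>0$ depending only on $s$ and $\zeta$, and $C$ depending only on $\zeta$ and $C_0$, with the following property. Suppose the data are $s$-mixing, the margin assumption holds, $n\ge n_0$, and
\[
H=1+\log|\mc G|\le c\,\Psi(n).
\]
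Then, with probability at least $1-\exp(-c\min\{s(n),n^{\zeta/2}\})$,
\[
\mc E(\wh f_n)\le2\min_{g\in\mc G}\mc E(g)+C\,\omega\big(\lfloor n^{1-\zeta}/H\rfloor\big)^{\frac{1+\alpha}{2+\alpha}}.
\]
\end{theorem}

Since $\Psi(n)=O(n^\kappa)$, the last term always tends to zero at a polynomial rate. Under exponential mixing, $\omega(\ell)=O((\log\ell)^{1/C_3}/\ell)$. The term is then the iid rate $(H/n)^{(1+\alpha)/(2+\alpha)}$ up to an arbitrarily small power of $n$. Under polynomial mixing, $\omega(\ell)=O(\ell^{-\gamma/(\gamma+2)})$. If $\alpha(\gamma-2)>4$ and $\zeta$ is small, the rate is faster than $n^{-1/2}$, even for sets of $n^{c'\log n}$ classifiers with a small constant $c'>0$.

\section{No Learning Below the Threshold}

In this section $\kappa=1$ is allowed. Fix integers $1\le b<D$ and put $M=D-b$. A \emph{flag} is a chain $F_1\subset\dots\subset F_M$ of subspaces of $\FF^D$ with $\dim F_i=b+i-1$. We set $F_0=\{0\}$ and $F_{M+1}=\FF^D$.

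An \emph{update at site $i$} replaces $F_i$ by a uniform subspace of the same dimension lying between $F_{i-1}$ and $F_{i+1}$. Chains of this kind are related to Iwahori--Hecke algebras \cite{DR}. The update preserves the uniform distribution $\pi$ on flags. It acts on $L^2(\pi)$ as the conditional expectation $E_i$ given all members other than $F_i$.

We measure the dependence of a function $\phi$ on $F_i$ by
\[
d_1(\phi)=\tfrac34\|\phi-E_1\phi\|_2,\qquad d_i(\phi)=\|\phi-E_i\phi\|_2\quad(i\ge2).
\]
The next lemma is an $L^2$ version of Dobrushin's contraction argument \cite{Dob}, with angles between subspaces, as in \cite{Kas}, in the role of influences. It is proved in Section~\ref{pf:dust}.

\begin{lemma}\label{lem:dust}
There are numbers $K_{ii'}\ge0$, vanishing unless $|i-i'|=1$ and satisfying $\sum_{i'}K_{ii'}\le0.95$, such that for every $\phi$,
\[
d_i(E_i\phi)=0,\qquad d_{i'}(E_i\phi)\le d_{i'}(\phi)+K_{ii'}\,d_i(\phi)\quad(i'\ne i).
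\]
Moreover, $\|\phi-\mb E_\pi\phi\|_2\le27\sum_id_i(\phi)$.
\end{lemma}

We update the sites at rates that decrease with $i$, and observe only $F_1$. A slow member of the flag confines the observations for a long time. However, it is updated many times before an observer of $F_1$ can learn it. This gives the key lemma, proved in Section~\ref{pf:process}.

\begin{lemma}\label{lem:process}
There is a constant $C_*$, depending only on $\gamma$, such that for all $1\le b<D$ there is a stationary $s$-mixing sequence $U_1,U_2,\dots$ of uniformly distributed $b$-dimensional subspaces of $\FF^D$ with
\[
\mb E\dim(U_1+\dots+U_n)\le b+C_*\Psi(n)\qquad\text{for all }n\ge1.
\]
\end{lemma}

Below, every subspace carries a fixed basis. If $U$ is a uniform $b$-dimensional subspace and $T$ is a fixed subspace, then counting nonzero vectors gives
\begin{equation}\label{eq:meet}
\mb E|U\cap T|\le1+2^{\,b+\dim T-D}.
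\end{equation}

\begin{theorem}\label{thm:lower}
Let $k,m\ge2$ and $b=\lfloor\log_2m\rfloor$. There are an $m$-class problem $(\mc F,\mu)$ and a stationary $s$-mixing sequence of observations with marginal $\mu$ such that:
\begin{enumerate}
\item $k$ iid examples identify the target with probability at least $1-2^{1-kb/4}$;
\item for every $n$ and every learner, there is a target in $\mc F$ for which the expected risk after $n$ noiseless examples from the sequence is at least
\[
1-2^{-b}-2^{-kb/8}-\frac{8C_*\Psi(n)}{kb}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $D=\lceil3kb/4\rceil$, so that $D-b\ge kb/4$. Let $\mu$ be uniform on the $b$-dimensional subspaces of $\FF^D$. For a linear functional $\theta$ on $\FF^D$, let $f_\theta(U)=\theta|_U\in\FF^b$. A nonzero functional vanishes on $k$ iid subspaces with probability at most $2^{-kb}$, and a union bound gives part 1.

For part 2, take $X_t=U_t$ from Lemma~\ref{lem:process}, draw $\theta$ uniformly, and let $T=U_1+\dots+U_n$. Given the training data and the test observation $U$, the test label is uniform on $2^b/|U\cap T|$ values. By \eqref{eq:meet}, any prediction is correct with probability at most $2^{-b}+\mb E\,2^{\dim T-D}$. By Markov's inequality, $\dim T\le b+kb/8\le D-kb/8$ except with probability $8C_*\Psi(n)/(kb)$. Some $\theta$ does at least as badly as the average. \qed
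\end{proof}

Guessing has risk $1-2^{-b}$ in this problem. The bound holds even if the learner knows the law of the sequence of observations. We now obtain the main result.

\begin{theorem}\label{thm:main}
If $\kappa<1$, there are $c,C>0$ depending only on $s$ such that for all $n\ge1$ and $m\ge2$,
\[
c\,\frac{\Psi(n)}{\log m}-1\;\le\;n_e(n,m,s)\;\le\;C\,\frac{\Psi(n)}{\log m}+1.
\]
The second inequality also holds when $\kappa=1$.
\end{theorem}

\begin{proof}
Suppose a problem is learnable to error $1/100$ from $k\ge1$ iid examples. Proposition~\ref{prop:net} gives a set $\mc G$ with $H\le4k\log m$ and $\min_{\mc G}\mc E\le0.04$ for every target. Apply Theorem~\ref{thm:upper} with $\alpha=0$ and $\zeta=(1-\kappa)/2$. If $k\log m$ is at most a small multiple of $\Psi(n)$, the expected risk is at most $0.08+o(1)$. This proves the first inequality for large $n$. Decreasing $c$ covers the remaining $n$.

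For the second inequality, let $k\ge2$ be the smallest integer with $kb\ge\max\{32,64C_*\Psi(n)\}$. The problem in Theorem~\ref{thm:lower} has iid error at most $2^{-7}$ and mixing error at least $5/16$. Hence $n_e\le k-1$. It remains to use $\Psi(n)\ge s(1)$ and $b\ge\frac12\log_2m$. \qed
\end{proof}

The problem in Theorem~\ref{thm:lower} is easy under one particular distribution. The number of classes still matters for sets of classifiers that are easy on every sequence. A set has \emph{mistake bound} $L$ \cite{Lit} if some online learner errs at most $L$ times on every sequence labeled by a member of the set. Such a set is learnable to error $L/(n+1)$ from $n$ iid examples, under any distribution and for any $m$. The following theorem is proved in Section~\ref{pf:online}.

\begin{theorem}\label{thm:online}
For every even $b\ge2$, there is a set of classifiers with at most $2^{3b^2}$ classes and mistake bound $3$ such that, for every $n$, every learner has expected risk at least
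\[
1-3\cdot2^{-b/4}-4C_*\Psi(n)/b
\]
on some noiseless stationary $s$-mixing sample of size $n$ with target in the set. With countably many classes, there is a single set with mistake bound $3$ whose minimax risk over such samples equals $1$ for every $n$.
\end{theorem}

\section{Remarks}

Theorem~\ref{thm:main} is a worst-case statement, and it is consistent with the rates of \cite{DHCNN}. It shows that their independence of $m$ relies on the structure of the problem, and cannot follow from strong mixing and iid learnability alone. In the same way, Theorem~\ref{thm:online} rules out a general online-to-batch conversion under strong mixing. Conversions for stable online algorithms are known under $\beta$-mixing \cite{AD}.

The positive half of Theorem~\ref{thm:main} uses $\mu$ only to build the net. If the true marginal has density at most $\mu_{\max}$ with respect to $\mu$, the same net serves with $4\mu_{\max}\varepsilon$ in place of $4\varepsilon$. Theorem~\ref{thm:upper} also allows noisy labels.

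We have not found the exact order for $C_3\ge1$. For $C_3=1$, Theorem~1 of \cite{MPR09} bounds the probability that a bounded mean deviates by a constant by $\exp(-cn/(\log n\log\log n))$. Together with Proposition~\ref{prop:net} and Theorem~\ref{thm:main}, this gives, for large $n$,
\[
\frac{c\,n}{\log m\,\log n\,\log\log n}-1\le n_e\le\frac{C\,n}{\log m}+1 .
\]
For $C_3>1$ only the first inequality carries over. We also do not claim that the dependence on $m$ in Theorem~\ref{thm:online} is optimal.

\section{Technical Proofs}

\subsection{Proof of Lemma \ref{lem:lists}}\label{pf:lists}

Put $N_j=|\mc G|\exp(-x_0-\dots-x_{j-1})$. Call a level-$j$ block \emph{crowded} if it is bad for more than $N_j$ classifiers. We show by induction that each level-$j$ block
\begin{enumerate}
\item[(a)] is bad for any given $g$ with probability at most $e^{-(r+1)x_j}$, and
\item[(b)] is crowded with probability at most $e^{-x_j}$.
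\end{enumerate}
Both statements hold for $j=0$. Since $N_J<1$, statement (b) for $j=J$ is the lemma.

Consider a block of level $j+1$. The mixing coefficient between one of its children and all earlier children is at most $a\triangleq e^{-r(r+1)x_j}$. So events determined by $i$ distinct children occur together with probability at most the product of their probabilities plus $(i-1)a$. As $x_j\ge4r$, both $r2^{2r-1}$ and $22r^2$ are at most $\frac12e^{x_j}$.

If the block is bad for $g$, then at least $r$ of its children are bad for $g$. This has probability at most
\[
2^{2r-1}\big(e^{-r(r+1)x_j}+(r-1)a\big)\le e^{-(r(r+1)-1)x_j}\le e^{-(r+1)x_{j+1}},
\]
which proves (a). Likewise, the probability that at least $r-1$ children are crowded is at most
\begin{equation}\label{eq:crowded}
r2^{2r-1}e^{-(r-1)x_j}\le\tfrac12e^{-x_{j+1}}.
\end{equation}

Let $V_u\in\{0,1\}^{\mc G}$ be the indicator vector of the classifiers for which child $u$ is bad, except that $V_u=0$ if this child is crowded. Then $\|V_u\|_2^2=\|V_u\|_1\le N_j$, and every coordinate of $\mb EV_u$ is at most $e^{-(r+1)x_j}$. For $u<v$, Lemma~\ref{lem:DP} gives
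\[
\mb E\langle V_u,V_v\rangle\le N_je^{-(r+1)x_j}+10aN_j\le11N_je^{-(r+1)x_j}.
\]
There are at most $2r^2$ pairs, so Markov's inequality yields
\begin{equation}\label{eq:pairs}
\mb P\Big(\sum_{u<v}\langle V_u,V_v\rangle>N_{j+1}\Big)\le22r^2e^{-rx_j}\le\tfrac12e^{-x_{j+1}}.
\end{equation}
Suppose at most $r-2$ children are crowded. Whenever the block is bad for $g$, at least two uncrowded children are then bad for $g$. The number of such $g$ is therefore at most $\sum_{u<v}\langle V_u,V_v\rangle$. Now (b) follows from \eqref{eq:crowded} and \eqref{eq:pairs}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

We take $c\le1$. Then $H=O(n^\kappa)$, so $\ell\ge\lfloor n^{1-\zeta}/H\rfloor$ tends to infinity uniformly in $\mc G$. We assume that $n$ is large. In particular, $\lambda^J\le n$, $\ell\lambda^J\ge n/2$ and $\omega\triangleq\omega(\ell)\le1$.

\emph{The levels.} Define
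\[
x_j=\min\Big\{4r(r-2)^j,\ \frac{s(\ell\lambda^j)}{r(r+1)}\Big\}.
\]
Then $x_0=4r$, and $x_j\le x_{j+1}\le(r-2)x_j$ because $\lambda^\kappa\le r-2$. By the choice of $r$ and $J$,
\begin{equation}\label{eq:growth}
(r-2)^j\ge\lambda^jn^{-\zeta/2}\ge\lambda^{j-J-1}n^{\zeta/2}H\qquad(j\le J).
\end{equation}
In particular, $x_J\ge c\min\{s(n),n^{\zeta/2}\}$ for small $c$.

We claim that $x_0+\dots+x_{J-1}\ge H$. Put $t_i=n\lambda^{-i}/2$ for $1\le i\le\log_\lambda(n/2)$. Grouping the powers of two in $[1,n]$ by the nearest $t_i$, and using $s(at)\le as(t)$, we get $\Psi(n)\le c_1\sum_is(t_i)$ with $c_1$ depending only on $\lambda$. The terms $s(t_i)$ do not increase with $i$. Hence those with $i\le\frac\zeta4\log_\lambda n$ carry at least a fraction $\zeta/8$ of the sum. For these $i$, inequality \eqref{eq:growth} and $\ell\lambda^{J-i}\ge t_i$ give $x_{J-i}\ge\min\{H,s(t_i)/(r(r+1))\}$. Therefore
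\[
\sum_{j<J}x_j\ge\min\Big\{H,\ \frac{\zeta\,\Psi(n)}{8c_1r(r+1)}\Big\},
\]
and the claim holds for small $c$.

\emph{The level-$0$ blocks.} Let $g^*$ minimize the risk in $\mc G$. Put $\mc E^*=\mc E(g^*)$ and $\varepsilon=\omega^{(1+\alpha)/(2+\alpha)}$. Let $\xi_g$ be the loss of $g$ minus the loss of $g^*$, with mean $\Delta_g\ge0$ and second moment $v_g\le\mb P(g\ne g^*)$. Applying \eqref{eq:margin} to $g$ and $g^*$ with $t=\omega^{1/(2+\alpha)}$ gives
\[
v_g\,\omega\le2C_0\varepsilon^2+(\Delta_g+2\mc E^*)\varepsilon .
\]
Let $q$ attain the minimum defining $\omega$. We bound the covariances at lags below $q$ by $v_g$, and the others by Lemma~\ref{lem:DP}. The mean of $\xi_g$ over a level-$0$ block then has variance at most
\[
2v_g\,\omega+10\omega^2\le c_2\,\varepsilon\,(\varepsilon+\Delta_g+\mc E^*),\qquad c_2=4C_0+10.
\]
Put $u=\mc E^*/4+c_3\varepsilon$ with $c_3=4c_2e^{4r(r+1)}$, and let $I_g=[\Delta_g/2-u,\infty)$. The distance $\Delta_g/2+u$ from $\Delta_g$ to the endpoint of $I_g$ is at least $c_3\varepsilon$, and at least $(\varepsilon+\Delta_g+\mc E^*)/4$. By Chebyshev's inequality, the block is bad for $g$ with probability at most $4c_2/c_3=e^{-(r+1)x_0}$.

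\emph{Selection.} By Lemma~\ref{lem:lists}, with probability at least $1-e^{-x_J}$ we have $\wh\Delta(g,g^*)\ge\Delta_g/2-u$ for all $g$. On this event, antisymmetry gives $\max_{g'}\wh\Delta(g^*,g')\le u$. By the definition of $\wh f_n$,
\[
\Delta_{\wh f_n}/2-u\le\wh\Delta(\wh f_n,g^*)\le u .
\]
Thus $\mc E(\wh f_n)\le\mc E^*+4u=2\mc E^*+4c_3\varepsilon$. Since $\omega(\cdot)$ is nonincreasing, the theorem follows. \qed

\subsection{Proof of Lemma \ref{lem:dust}}\label{pf:dust}

Write $\delta_i(\phi)=\|\phi-E_i\phi\|_2$. Clearly $\delta_i(E_i\phi)=0$. If $|i-i'|\ge2$, then $E_i$ and $E_{i'}$ commute, so $\delta_{i'}(E_i\phi)\le\delta_{i'}(\phi)$.

Now condition on all members except $F_i$ and $F_{i+1}$. By duality, this pair is a uniform incident line and point in a projective space over $\FF$ with $v$ points. Here $v=7$ if $i\ge2$, and $v=2^{b+2}-1$ if $i=1$. The walk from a point to a line and back to a point stays put with probability $1/3$, and otherwise moves to a uniform other point. Its only nontrivial eigenvalue is $\frac13-\frac{2}{3(v-1)}$. Hence the conditional maximal correlation $\varrho$ of the pair is at most $1/\sqrt3$ if $i=1$, and equals $\sqrt2/3$ otherwise.

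For neighboring sites $i$ and $i'$, we claim that
\begin{equation}\label{eq:angle}
\delta_{i'}(E_i\phi)\le\delta_{i'}(\phi)+\varrho\,\delta_i(\phi).
\end{equation}
By Jordan's lemma on two orthogonal projections, $L^2(\pi)$ is an orthogonal sum of lines and planes invariant under $E_i$ and $E_{i'}$. On the lines the projections commute, so \eqref{eq:angle} holds there. On a plane they project onto unit vectors $e$ and $e'$ with $a=\langle e,e'\rangle\in[0,\varrho]$. The unit vectors
\[
\nu=\frac{e'-ae}{\sqrt{1-a^2}}\perp e,\qquad\nu'=\frac{e-ae'}{\sqrt{1-a^2}}\perp e'
\]
satisfy $\sqrt{1-a^2}\,e=\nu'+a\nu$. For $\phi$ in the plane, this gives
\[
\delta_{i'}(E_i\phi)=\sqrt{1-a^2}\,|\langle\phi,e\rangle|\le|\langle\phi,\nu'\rangle|+a|\langle\phi,\nu\rangle|=\delta_{i'}(\phi)+a\,\delta_i(\phi).
\]
Minkowski's inequality extends \eqref{eq:angle} to all $\phi$.

With the weight $3/4$ at site 1, we can take $K_{12}=4/(3\sqrt3)$, $K_{21}=\sqrt3/4$, and $K_{ii'}=\sqrt2/3$ for all other neighbors. Every row sum is at most $2\sqrt2/3<0.95$.

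For the last assertion, apply $E_1,\dots,E_M$ cyclically to $\phi$. An application of $E_i$ moves the current function by at most $\frac43d_i$ in $L^2$, and lowers $\sum_{i'}d_{i'}$ by at least $0.05\,d_i$. The total movement is thus at most $27\sum_id_i(\phi)$, and the sequence converges to a function fixed by every $E_i$. Any two flags are joined by a series of changes of one member. So the limit is constant, and it equals $\mb E_\pi\phi$. \qed

\subsection{Proof of Lemma \ref{lem:process}}\label{pf:process}

\emph{Construction.} Put $\sigma_j=A\,s(2^j)$, where $A$ is a large constant depending only on $\gamma$, chosen so that $\sigma_0\ge1$. We have $\sigma_j\le\sigma_{j+1}\le2\sigma_j$.

Divide the positive integers into consecutive zones $0,1,2,\dots$, where zone $j$ has $\lceil\sigma_j\rceil$ sites. Give each site $i\le M$ of zone $j$ an independent Poisson clock on $\mathbb R$ with rate $\sigma_j2^{-j}$. The rates do not increase with $i$. Update a site whenever its clock rings. Let $F(t)$ be the resulting stationary chain with marginal $\pi$, and set $U_t=F_1(t)$ for integer $t$. Since every update preserves $\pi$, the flag $F(t)$ has law $\pi$ also conditionally on the clocks.

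\emph{The span.} Let $j=\lfloor\log_2n\rfloor$, and let $i\le2A\Psi(n)$ be the last site of zone $j$. If $i>M$, then $D<b+2A\Psi(n)$ and there is nothing to prove. Otherwise $U_1+\dots+U_n$ lies in the sum of the spaces $F_i(t)$, $1\le t\le n$. The old and new values of $F_i$ at an update are hyperplanes of the same space, so each ring at site $i$ adds at most one dimension to this sum. The expected number of rings is at most $n\sigma_j2^{-j}\le2A\Psi(n)$. The bound on the span follows with $C_*=4A$.

\emph{Reduction to a product of projections.} Fix a lag $q\ge1$ and events $B_-\in\sigma(U_t:t\le0)$ and $B_+\in\sigma(U_t:t\ge q)$. Let $\mc R$ denote all the clocks. Then $\mb P(B_-\mid\mc R)$ depends only on the rings before time $0$, and $\mb P(B_+\mid\mc R)$ only on those after time $q$. These two random variables are independent, so
\begin{equation}\label{eq:cov}
\mathrm{Cov}(\mb 1_{B_-},\mb 1_{B_+})=\mb E\,\mathrm{Cov}(\mb 1_{B_-},\mb 1_{B_+}\mid\mc R).
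\end{equation}
Let $\tau_0=q$, and let $\tau_i$ be the first ring of site $i$ after $\tau_{i-1}$. Call a ring of site $i$ \emph{early} if it lies in $(0,\tau_{i-1}]$, and \emph{late} if it lies in $[\tau_i,\infty)$. Every ring at a positive time is early or late. No late ring precedes an early ring of the same site or of a neighboring site.

Realize each update as a function of the two neighboring members and an independent random seed. Updates at sites at distance at least two then commute. For any $t\ge q$, we can therefore compute $F_1(t)$ by first performing all early updates, and then the late updates up to time $t$. Here we use that site 1 has no early ring after time $q$. Let $F^*$ be the flag obtained from $F(0)$ by the early updates. Given $\mc R$, the event $B_+$ is determined by $F^*$ and the seeds of the late updates.

Fix $\mc R$, and write $\mb P(B_+\mid\mc R,F^*)=\phi(F^*)$ with $0\le\phi\le1$. Let $i_1,\dots,i_L$ be the sites of the early rings in time order, and put $\psi=E_{i_1}\cdots E_{i_L}\phi$. The Markov property at time $0$ and Lemma~\ref{lem:dust} give
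\[
|\mathrm{Cov}(\mb 1_{B_-},\mb 1_{B_+}\mid\mc R)|\le\|\psi-\mb E_\pi\psi\|_2\le27\sum_id_i(\psi).
\]
Consider a particle that reads the early rings backward in time. At a ring of its current site $i$, it jumps to $i'$ with probability $K_{ii'}$, and it is killed with the remaining probability. Let $S_i(\mc R)$ be its probability of surviving to time $0$ when started at site $i$. Since $d_i(\phi)\le1$ for all $i$, iterating Lemma~\ref{lem:dust} shows that $\sum_id_i(\psi)\le\sum_iS_i$. By \eqref{eq:cov} and stationarity,
\begin{equation}\label{eq:alphaS}
\am(q)\le27\sum_{i\le M}\mb ES_i .
\end{equation}

\emph{The particle jumps many times.} Let $2^h\le q<2^{h+1}$, and let $i$ lie in zone $j$. Put
\[
p=\max\{j,h\},\qquad N=\lfloor\sigma_p/200\rfloor,\qquad u=2^{p-3}.
\]
Let $W$ be the set of sites within distance $N$ of $i$. These sites lie in zones up to $p+1$, so their rates are at least $\rho\triangleq\sigma_p2^{-p-1}$. Note that $\rho u/2=\sigma_p/32$.

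First, except with probability $e^{-\sigma_p/24}$, all rings in $(0,u]$ of sites in $W$ are early. If $j\le h+1$, this is certain because $q\ge u$. If $j\ge h+2$, then $p=j$ and $N\le\sigma_{j-1}$, so all of $W$ lies beyond the last site $i'$ of zone $j-2$. It is then enough that $\tau_{i'}\ge u$. Now $\tau_{i'}$ exceeds a sum of $w=\lceil\sigma_{j-2}\rceil\ge\sigma_p/4$ iid exponential variables with total mean at least $2u$. By the Chernoff bound, this sum is below half its mean with probability at most $(\sqrt e/2)^w\le e^{-w/6}$.

Second, fix a nearest-neighbor path $z_0,\dots,z_l$ in $W$ with $l\le N$. Starting from time $u$, go backward to a ring of $z_0$, from there backward to a ring of $z_1$, and so on up to $z_l$. The $l+1$ waiting times are independent exponential variables with rates at least $\rho$. Their sum is at least $u$ with probability at most $2^{l+1}e^{-\rho u/2}$. The probability that this happens for some such path is at most
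\[
(2N+1)\sum_{l\le N}2^{2l+1}e^{-\sigma_p/32}\le3\cdot12^Ne^{-\sigma_p/32}\le3e^{-\sigma_p/60}.
\]

A trajectory from $i$ with at most $N$ jumps stays in $W$. Outside the two exceptional events above, it cannot get from time $u$ to time $0$. So every surviving trajectory has more than $N$ jumps, and $S_i\le0.95^{N+1}$. Consequently
\[
\mb ES_i\le0.95^{N+1}+e^{-\sigma_p/24}+3e^{-\sigma_p/60}\le5e^{-\sigma_p/4000}.
\]
Since $\sigma_p\ge(\sigma_j+\sigma_h)/2$, inequality \eqref{eq:alphaS} gives
\[
\am(q)\le270\,e^{-\sigma_h/8000}\sum_{j\ge0}\sigma_je^{-\sigma_j/8000}.
\]
We have $\sigma_j\ge A\gamma(j+1)/3$, so the series tends to zero as $A\to\infty$, uniformly in $s$ for fixed $\gamma$. Also $\sigma_h\ge As(q)/2$. For large $A$ we conclude that $\am(q)\le e^{-s(q)}$ for every $q\ge1$. \qed

\subsection{Proof of Theorem \ref{thm:online}}\label{pf:online}

Let $D=2b$, and let $\theta$ range over the linear maps $\FF^D\to\FF^b$. For a $b$-dimensional subspace $U$, we view $\theta|_U$ as a $b\times b$ matrix. By Delsarte \cite{Del}, there is a linear space $\mc C$ of such matrices, of codimension $b^2/2$, whose nonzero elements have rank greater than $b/2$.

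An observation is a pair $(U,Q)$, where $Q$ is a coset of $\mc C$. Define $f_\theta(U,Q)=\theta|_U$ if $\theta|_U\in Q$. Otherwise let $f_\theta(U,Q)$ be a separate label naming $\theta$, a device taken from \cite{DSBS}. There are at most $2^{b^2}+2^{2b^2}\le2^{3b^2}$ classes.

\emph{The mistake bound.} Once a name has appeared, the online learner knows the target. Until then, it knows $\theta$ on the span $T$ of the earlier subspaces. On input $(U,Q)$, it predicts a matrix in $Q$ that agrees with $\theta$ on $U\cap T$, if there is one.

Suppose it errs and the true label is a matrix. The difference of the two matrices is a nonzero element of $\mc C$ that vanishes on $U\cap T$. Hence $\dim T$ grows by more than $b/2$. As $\dim T=b$ after the first example, this can happen at most once more. Counting the first example and the first name, there are at most three mistakes.

\emph{The lower bound.} Take $U_t$ from Lemma~\ref{lem:process}, and set $X_t=(U_t,\theta|_{U_t}+\mc C)$ and $Y_t=\theta|_{U_t}$. For each $\theta$, this sequence is noiseless, stationary and $s$-mixing.

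Let $T=U_1+\dots+U_n$, and let $U$ be the subspace of the test observation. We have $\dim T\le5b/4$ except with probability $4C_*\Psi(n)/b$. In that case, \eqref{eq:meet} and Markov's inequality give $\dim(U\cap T)<b/2$ except with probability $2^{1-b/4}$.

Now draw $\theta$ uniformly. Given the subspaces and $\theta|_T$, the matrix $\theta|_U$ is uniform on an affine space of dimension $b(b-\dim(U\cap T))$. Outside the two exceptional events, this dimension is at least $b^2/2+b$. Revealing the coset of $\theta|_U$ lowers it by at most $b^2/2$. So any prediction is correct with probability at most $2^{-b}$, and averaging over $\theta$ gives the stated bound.

Finally, take the disjoint union of these problems over all even $b$, and let each classifier output its name on the observations of every other $b$. The first label reveals either the target or its value of $b$, so the mistake bound is still three. For fixed $n$, the lower bound tends to $1$ as $b\to\infty$. \qed

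\end{document}
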